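# When Does Regularization Save Demonstrations? A Sharp Threshold for Adversarial Imitation Learning with Gradient-Constrained Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Li, Braverman and Zhang (2026) proved fast rates for adversarial imitation learning with two regularizers. One is a KL penalty of strength $\tau$ on the policy. The other is a quadratic penalty of strength $\alpha$ on the reward, split between expert and learner with weights $\omega$ and $1-\omega$. Their bound requires a reward class of small metric entropy. We ask what these regularizers achieve against a rich adversary, who may use every reward on $[0,1]^D$, $D\ge3$, with $|r|\le1$ and $\int|\nabla r|^2\le1$.

With $N$ demonstrations, the minimax duality gap has order $N^{-1/D}$ for every choice of parameters. The policy, however, exhibits a sharp threshold. Up to logarithms, its minimax excess objective is

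$$
N^{-2/(D+2)}\quad\text{if }\tau>0\text{ and }\alpha\min\{\omega,1-\omega\}\ge1,\qquad\qquad N^{-1/D}\quad\text{otherwise.}
$$

Joint regularization therefore lowers the number of demonstrations from $\varepsilon^{-D}$ to $\varepsilon^{-D/2-1}$, while neither regularizer alone changes the exponent. No smoothness of the expert is assumed. In the fast regime, with unknown dynamics and $K$ episodes, a model-free algorithm attains the optimal rate $\widetilde{\mathcal O}(N^{-2/(D+2)}+K^{-2/(D+2)})$.

## 1 Introduction

Adversarial imitation learning (AIL) trains a policy against a reward that is itself trained to tell the policy from an expert (Ho and Ermon, 2016). Both players are usually regularized. The policy pays an entropy or KL cost. The reward pays for its square, either on expert data, as in the original formulation of IQ-Learn (Garg et al., 2021), or on a mixture of expert and learner data, as in LS-IQ (Al-Hafez et al., 2023). Zhou et al. (2026) showed that the resulting game can be solved to duality gap $\widetilde{\mathcal O}(1/N+1/K)$ when the function classes have controlled complexity.

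Practical discriminators are often large and restrained mainly through their gradients. For example, AMP combines a least-squares discriminator with a squared-gradient penalty (Peng et al., 2021). A natural idealization of such a class is a Sobolev ball. The theorem of Zhou et al. gives no bound for it, because its sup-norm covering numbers are infinite. For the unregularized game, the known rate is $N^{-1/D}$ (Liang, 2021). This leads to our question:

> *Against a gradient-constrained adversary, which combinations of reward and policy regularization reduce the number of demonstrations needed?*

We answer it for all $\alpha\ge0$, $\tau\ge0$ and $\omega\in[0,1]$. The answer depends on one condition:

$$
\tau>0,\qquad \alpha\omega\ge1,\qquad \alpha(1-\omega)\ge1. \tag{$\star$}
$$

**A sharp threshold.** The policy can be learned at rate $N^{-2/(D+2)}$ if $(\star)$ holds. If any of the three inequalities fails, the optimal rate is $N^{-1/D}$ up to logarithms, as it is without regularization. The expert-only penalty $\omega=1$ is always on the slow side. The least-squares discriminator with targets $\pm1$, which corresponds to $\alpha=2$ and $\omega=1/2$, is the weakest reward penalty on the fast side.

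**The duality gap does not detect the benefit.** Its minimax rate is $N^{-1/D}$ in every regime. No analysis that bounds the policy's error by the gap, or by the average regret of Zhou et al., can give the fast rate.

**An optimal algorithm.** The expert may have structure too fine to be learned from $N$ demonstrations. The adversary spends part of its gradient budget on that structure, and this changes the reward at coarse scales. Under $(\star)$, the effect is governed by a single quadratic functional, which our algorithm estimates.

## 2 Related Work

Table 1 compares the guarantees. Their objectives and assumptions differ.

**Table 1.** Demonstrations needed for accuracy $\varepsilon$, omitting constants, complexity factors and logarithms. The last four rows are minimax optimal.

| Result | Reward class | Regularization | Criterion | $N$ |
|---|---|---|---|---|
| Schlaginhaufen and Kamgarpour (2026) | Linear | Policy | Excess KL risk | $\varepsilon^{-1}$ |
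| Zhou et al. (2026) | Small entropy | Both | Duality gap | $\varepsilon^{-1}$ |
| Liang (2021), one step | Sobolev | None | Adversarial loss | $\varepsilon^{-D}$ |
| **Theorem 1(a)** | Sobolev | Any | Duality gap | $\varepsilon^{-D}$ |
| **Theorem 1(b)** | Sobolev | $(\star)$ holds | Policy excess | $\varepsilon^{-D/2-1}$ |
| **Theorem 1(c)** | Sobolev | $(\star)$ fails | Policy excess | $\varepsilon^{-D}$ |

**Regularized imitation.** The objective and its reduction to planning with a shaped reward come from Zhou et al. (2026), who build on the KL-regularized analysis of Zhao et al. (2025). Schlaginhaufen and Kamgarpour (2026) obtain fast rates for entropy-regularized inverse RL with linear rewards. Al-Hafez et al. (2023) observed that the mixture penalty makes the optimal reward bounded. Our Lemma 1 extends their observation to a gradient constraint, and our lower bound shows that this property decides the exponent.

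**Rich discriminators and misspecification.** Singh et al. (2018) and Liang (2021) determine minimax rates under Sobolev adversarial losses. There, improving on $N^{-1/D}$ requires a smoother target or a smoother discriminator. In regression with entropy exponent $p>2$, Rakhlin et al. (2017) obtain $n^{-2/(2+p)}$ for well-specified models and $n^{-1/p}$ for misspecified excess risk. Our problem is misspecified, since the expert need not be optimal for any reward in the class. Under $(\star)$ we nevertheless attain the well-specified exponent. Fang and Guntuboyina (2017) study least squares as an estimator of a projection under misspecification, for polyhedral sets in the low-noise limit.

**Functional estimation.** Our estimator uses the classical device of removing diagonal terms from a quadratic functional (Bickel and Ritov, 1988; Laurent, 1996). Our main lower bound uses moment-matching priors (Lepski et al., 1999; Wu and Yang, 2019). It draws on the insight that testing positivity is nearly as hard as estimation (Juditsky and Nemirovski, 2002). What we add is that the regularization parameters decide which of these two problems the imitation learner faces.

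## 3 Preliminaries

Consider an episodic MDP with horizon $H$ and transition kernels $P_h$. At step $h$, states lie in $[0,1]^{D_h}$ and actions in $[0,1]^{D-D_h}$, so $z=(s,a)\in[0,1]^D$. The initial state is fixed, that is, $D_1=0$. Policies may be randomized and history-dependent, and are required to have occupancy densities $d_h^\pi$. The learner knows a Markov reference policy $\pi^{\rm ref}$. It receives $N$ independent trajectories of an expert with occupancy densities $d_h^E$, and may run $K$ episodes.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue $L^2$ inner product and norm, with the inner product summed over $h$ for stagewise objects. The divergence $\mathrm{KL}(\pi\|\pi')$ is taken between trajectory laws.

**Gradient-constrained rewards.** Let

$$
\mathcal E(f)=\int|\nabla f|^2,\qquad \mathcal B=\{f:\mathcal E(f)\le1\},\qquad \mathcal R=\{r: r_h\in\mathcal B,\ |r_h|\le1\ \text{for all }h\}.
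$$

Clipping a function to an interval does not increase $\mathcal E$. In the orthonormal cosine basis $(e_j)_{j\in\mathbb N^D}$ we have $\mathcal E(f)=\sum_j\gamma_jf_j^2$, where $f_j=\langle f,e_j\rangle$ and $\gamma_j\ge9|j|^2$. Hence

$$
\#\{j:\gamma_j\le x\}\le x^{D/2}\qquad(x\ge1). \tag{1}
$$

Let $\Pi$ be the $L^2$ projection onto $\mathcal B$, applied separately at each step.

**The regularized game.** Put $\alpha_E=\alpha\omega$, $\alpha_L=\alpha(1-\omega)$ and $u(r)=r+\frac{\alpha_L}{2}r^2$. Up to an additive constant, the objective of Zhou et al. is

$$
\mathcal L(\pi,r)=\Big\langle d^E,\,r-\frac{\alpha_E}{2}r^2\Big\rangle-\langle d^\pi,u(r)\rangle+\tau\,\mathrm{KL}(\pi\|\pi^{\rm ref}).
$$

Its gradient in $r$ is

$$
g(\pi,r)=d^E(1-\alpha_Er)-d^\pi(1+\alpha_Lr).
$$

With $\Phi(\pi)=\sup_{r\in\mathcal R}\mathcal L(\pi,r)$ and $\Psi(r)=\inf_\pi\mathcal L(\pi,r)$, the duality gap and the policy excess are

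$$
\mathrm{Gap}(\pi,r)=\Phi(\pi)-\Psi(r),\qquad \mathrm{Exc}(\pi)=\Phi(\pi)-\inf_{\pi'}\Phi(\pi').
$$

The excess measures how well the returned policy solves the regularized imitation problem. It is at most $\mathrm{Gap}(\pi,r)$ for every $r\in\mathcal R$.

**Soft-optimal policies.** Let $\tau>0$ and $V_{\max}=H(1+\alpha_L/2)$. Call $\pi$ a *Gibbs policy* if $\pi_h(a|s)\propto\pi_h^{\rm ref}(a|s)e^{Q_h(s,a)/\tau}$ for some $|Q_h|\le V_{\max}$. For $|r|\le1$, the soft-optimal policy $\pi_r$ for the reward $u(r)$ is Gibbs. The standard soft performance-difference identity (Zhou et al., 2026, Appendix B) reads

$$
\mathcal L(\pi,r)-\Psi(r)=\tau\,\mathrm{KL}(\pi\|\pi_r). \tag{2}
$$

We abbreviate $g(r)=g(\pi_r,r)$ and write $(\pi^\star,r^\star)$ for a saddle point.

## 4 Tail-Corrected Adversarial Imitation Learning

The algorithm runs projected gradient ascent on $\Psi$, with a statistical estimate of each projection. Given a batch size $n$, define

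$$
\lambda=n^{-2/(D+2)},\qquad J=\{j:\gamma_j\le\lambda^{-1}\},\qquad J'=\{j:\lambda^{-1}<\gamma_j\le\lambda^{-2}\}.
$$

Let $\mathcal V$ be the span of $\{e_j:j\in J\}$.

> **Algorithm 1: Tail-Corrected AIL**
>
> **Input:** batch size $n$, number of rounds $T$, step size $\eta$. Set $r_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. Compute $\pi_t=\mathrm{Plan}(r_t)$.
> 2. Collect two batches, each with $n$ unused demonstrations and $n$ episodes of $\pi_t$.
> 3. For each $h$, compute $\hat x$ by (3)–(4) and set $r_{t+1,h}=\operatorname{clip}_{[-1,1]}(\hat x)$.
>
> **Return** $\hat r=r_{T+1}$ and $\hat\pi=\mathrm{Plan}(\hat r)$.

**Phase I: Planning.** The routine $\mathrm{Plan}(r)$ is soft least-squares value iteration. Start from $\hat V_{H+1}=0$. For $h=H,\dots,1$, draw $\lfloor n/H\rfloor$ new episodes of $\pi^{\rm ref}$ and regress $\hat V_{h+1}(s_{h+1})$ on $z_h$ over $\mathcal V$. Let $\hat f_h$ be the fit, clipped at $\pm V_{\max}$, and set

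$$
\hat Q_h=\operatorname{clip}_{[-V_{\max},V_{\max}]}\big(u(r_h)+\hat f_h\big),\qquad \hat V_h(s)=\tau\log\mathbb E_{a\sim\pi_h^{\rm ref}(\cdot|s)}e^{\hat Q_h(s,a)/\tau}.
$$

The output is the Gibbs policy of $\hat Q$.

**Phase II: Reward learning.** Fix $h$ and write $r=r_{t,h}$. Let $z_i^E$ and $z_i$ be the step-$h$ expert and learner pairs in the first batch. For $j\in J\cup J'$, form

$$
X_j=\langle r,e_j\rangle+\frac\eta n\sum_{i=1}^n\Big[\big((1-\alpha_Er)e_j\big)(z_i^E)-\big((1+\alpha_Lr)e_j\big)(z_i)\Big]. \tag{3}
$$

Form $X_j'$ in the same way from the second batch. Then compute

$$
\hat S=\Big(\sum_{j\in J'}\frac{X_jX_j'}{\gamma_j}\Big)_+^{1/2},\qquad
\hat x=\operatorname*{arg\,max}_{x\in\mathcal V\cap\mathcal B}\Big\{\sum_{j\in J}X_jx_j-\frac12\|x\|^2+\hat S\sqrt{1-\mathcal E(x)}\Big\}. \tag{4}
$$

This is a finite-dimensional concave program. Its last term is the tail correction. It estimates what the adversary could earn by spending its remaining gradient budget on high frequencies.

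## 5 Theoretical Analysis

**Assumption 1.** For a known $B\ge1$, every $h$ and every bounded $V$,

$$
d_h^E\le B,\qquad B^{-1}\le d_h^{\pi^{\rm ref}}\le B,\qquad \mathcal E(P_hV)\le B\|V\|_\infty^2 .
$$

The last condition plays the role of Bellman completeness and is used only by the planner. Throughout, $c,C>0$ may depend on $D,H,B,\alpha,\omega,\tau$, but never on the sample sizes.

**Theorem 1 (Demonstration complexity).** *Fix $D\ge3$, $H\ge1$, $\alpha,\tau\ge0$ and $\omega\in[0,1]$. There is $B_0=B_0(\alpha,\omega,\tau)$ such that the following holds for $B\ge B_0$ and all large $N$. Infima range over algorithms that know the dynamics, and suprema over instances satisfying Assumption 1.*

*(a) For all parameter values,*
$$
cN^{-1/D}\le\inf\sup\mathbb E\,\mathrm{Gap}(\hat\pi,\hat r)\le CN^{-1/D}.
$$

*(b) If $(\star)$ holds,*
$$
cN^{-2/(D+2)}\le\inf\sup\mathbb E\,\mathrm{Exc}(\hat\pi)\le CN^{-2/(D+2)}\log^2N.
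$$

*(c) If $(\star)$ fails,*
$$
cN^{-1/D}\log^{-8}N\le\inf\sup\mathbb E\,\mathrm{Exc}(\hat\pi)\le CN^{-1/D}.
$$

The fast rate does not require known dynamics. For $\tau>0$, set

$$
\Lambda=Be^{2HV_{\max}/\tau},\qquad L=2\Lambda(1+\alpha)^2(1+H/\tau).
$$

**Theorem 2 (Unknown dynamics).** *Suppose $(\star)$ and Assumption 1 hold, and $n_0=\min\{N,K\}$ is large. Run Algorithm 1 with $\eta=1/(\Lambda L^2)$, $T=\lceil2\Lambda^2L^2\log n_0\rceil$ and $n=\lfloor n_0/(4T)\rfloor$. Then*

$$
\mathbb E\,\mathrm{Exc}(\hat\pi)+\mathbb E\|\hat r-r^\star\|^2\le C\big(N^{-2/(D+2)}+K^{-2/(D+2)}\big)\log^2n_0 .
$$

*If $D\ge3$, $H\ge2$ and $B\ge B_0$, every algorithm that does not know the dynamics has worst-case expected excess at least $c\big(N^{-2/(D+2)}+K^{-2/(D+2)}\big)$.*

Solving these bounds for the sample sizes gives the following.

**Corollary 1 (Sample complexity).** *Let $D\ge3$, $H\ge2$ and $B\ge B_0$. Under $(\star)$, the optimal numbers of demonstrations and of episodes for expected excess $\varepsilon$ are both $\widetilde\Theta(\varepsilon^{-D/2-1})$. If $(\star)$ fails, $\widetilde\Omega(\varepsilon^{-D})$ demonstrations are needed, even with unlimited interaction.*

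**Remark 1 (Meaning of the threshold).** Completing squares shows that the adversary fits the label $1/\alpha_E$ on expert data and $-1/\alpha_L$ on learner data. The last two inequalities in $(\star)$ say that both labels lie in the permitted range $[-1,1]$. The reward class is the same on both sides of the threshold, so no complexity measure of that class alone determines the rate.

**Remark 2 (Scope).** The results determine exponents at fixed parameters. Our constants are exponential in $HV_{\max}/\tau$. Those in (c), including $B_0$, may degenerate near the threshold. The lower density bound in Assumption 1 removes the exploration problem that Zhou et al. treat. As in their work, the fast rate concerns the regularized objective. The unregularized imitation gap is the case $\alpha=\tau=0$ of (c).

## 6 Proof Sketch

The upper bound rests on two facts. The first is that, under $(\star)$, the range constraint can be dropped.

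**Lemma 1 (The range constraint is inactive).** *Under $(\star)$, $r^\star=\Pi\big(r^\star+\eta g(r^\star)\big)$ for every $\eta>0$.*

Policy regularization makes $g$ Lipschitz, and reward regularization makes $-g$ strongly monotone. The map in Lemma 1 is therefore a contraction for small $\eta$. Its argument involves the rough density $d^E$, which cannot be estimated in $L^2$ at any uniform rate. The second fact is that its projection can be.

**Lemma 2 (Estimating a projection).** *Let $\|f\|\le2$. Let $X$ and $X'$ be independent unbiased estimates of $(f_j)_{j\in J\cup J'}$, each with covariance at most $I/n$. Then the estimator (4) satisfies*
$$
\mathbb E\|\hat x-\Pi f\|^2\le25\,n^{-2/(D+2)}.
$$

Up to an error $\lambda$, the high frequencies of $f$ enter the projection problem only through $S^2=\sum_{j\notin J}f_j^2/\gamma_j$. The cross-product in (4) estimates $S$ to accuracy $\mathcal O(\lambda)$.

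If $\tau=0$, the policy must match the expert's fine structure, and a standard argument gives the slow rate. The harder case has $\tau>0$ and a weak reward penalty.

**Lemma 3 (Hidden use of the budget, informal).** *Let $\tau>0$ and $\min\{\alpha_E,\alpha_L\}<1$. There are two priors over experts that $N$ demonstrations cannot distinguish, but whose optimal policies are at squared Hellinger distance $\widetilde\Omega(N^{-1/D})$.*

Take $\ell\asymp N^{-1/D}$. Under the first prior, the optimal reward sits at an endpoint of $[-1,1]$ on a small cube. It spends its remaining budget on a wave of height $\sqrt\ell$ elsewhere. Under the second prior, the gradient points away from that endpoint on many cells of side $\ell$. The adversary then profits from small dents in these cells and has less budget for the wave. Distinguishing the priors amounts to testing the sign of the gradient on all cells, which moment matching prevents. Lemmas 7 and 8 give the formal statements.

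## 7 Conclusion

For gradient-constrained rewards, policy regularization and sufficiently strong reward regularization on both occupancies together reduce the demonstration complexity from $\varepsilon^{-D}$ to $\varepsilon^{-D/2-1}$. Each ingredient is necessary, and the duality gap does not reflect the improvement. We leave open the optimal dependence on $H$ and $\tau$, and whether the lower density bound can be removed.

## References

- Al-Hafez, Tateo, Arenz, Zhao and Peters (2023). LS-IQ: Implicit reward regularization for inverse reinforcement learning. *ICLR*.
- Bickel and Ritov (1988). Estimating integrated squared density derivatives. *Sankhyā A*.
- Fang and Guntuboyina (2017). On the risk of convex-constrained least squares estimators under misspecification. arXiv:1706.04276.
- Garg, Chakraborty, Cundy, Song and Ermon (2021). IQ-Learn: Inverse soft-Q learning for imitation. *NeurIPS*.
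- Györfi, Kohler, Krzyżak and Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Ho and Ermon (2016). Generative adversarial imitation learning. *NeurIPS*.
- Juditsky and Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*.
- Laurent (1996). Efficient estimation of integral functionals of a density. *Annals of Statistics*.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Liang (2021). How well generative adversarial networks learn distributions. *JMLR*. arXiv:1811.03179.
- Peng, Ma, Abbeel, Levine and Kanazawa (2021). AMP: Adversarial motion priors for stylized physics-based character control. *ACM Transactions on Graphics*.
- Rakhlin, Sridharan and Tsybakov (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*.
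- Schlaginhaufen and Kamgarpour (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.
- Singh, Uppal, Li, Li, Zaheer and Póczos (2018). Nonparametric density estimation under adversarial losses. arXiv:1805.08836.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Zhao, Ye, Xiong, Gu and Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.
- Zhou, Li, Braverman and Zhang (2026). Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

## Appendix A: Properties of the Regularized Game

For $\tau=0$, the pair $(\pi^E,0)$ is a saddle point of value $0$. For the rest of this appendix, let $\tau>0$ and suppose Assumption 1 holds.

A Gibbs policy changes the reference likelihood of each action by a factor of at most $e^{2V_{\max}/\tau}$ in either direction. Its occupancy densities therefore lie in $[\Lambda^{-1},\Lambda]$. Expanding the quadratic gives, for Gibbs $\pi$,

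$$
\mathcal L(\pi,r')\le\mathcal L(\pi,r)+\langle g(\pi,r),r'-r\rangle-\frac{\alpha_L}{2\Lambda}\|r'-r\|^2. \tag{5}
$$

Taking $\pi=\pi_r$ yields

$$
\Psi(r')\le\Psi(r)+\langle g(r),r'-r\rangle-\frac{\alpha_L}{2\Lambda}\|r'-r\|^2. \tag{6}
$$

**Lemma 4.**

*(i) Gibbs policies satisfy $\|d^\pi-d^{\pi'}\|^2\le4\Lambda H\,\mathrm{KL}(\pi\|\pi')$.*

*(ii) For $|r|,|r'|\le1$,*
$$
\|g(r)-g(r')\|\le L\|r-r'\|,\qquad \langle g(r)-g(r'),r-r'\rangle\le-\frac{\alpha_L}{\Lambda}\|r-r'\|^2.
$$

*(iii) $\Psi$ attains its maximum on $\mathcal R$. A point $r^\star\in\mathcal R$ is a maximizer if and only if*
$$
\langle g(r^\star),r-r^\star\rangle\le0\quad\text{for all }r\in\mathcal R. \tag{7}
$$
*In that case $(\pi^\star,r^\star)$ with $\pi^\star=\pi_{r^\star}$ is a saddle point, and every policy satisfies*
$$
\mathrm{Exc}(\pi)\ge\tau\,\mathrm{KL}(\pi\|\pi^\star)\ge\tau\Big\|\sqrt{d_1^\pi}-\sqrt{d_1^{\pi^\star}}\Big\|^2. \tag{8}
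$$

*Proof.* (i) Densities $p,q\le\Lambda$ satisfy $\|p-q\|^2\le4\Lambda\|\sqrt p-\sqrt q\|^2\le4\Lambda\,\mathrm{KL}(p\|q)$. Apply data processing at each step.

(ii) Using (2) twice,

$$
\tau\big[\mathrm{KL}(\pi_r\|\pi_{r'})+\mathrm{KL}(\pi_{r'}\|\pi_r)\big]=\langle d^{\pi_r}-d^{\pi_{r'}},u(r)-u(r')\rangle .
$$

With (i), this gives $\|d^{\pi_r}-d^{\pi_{r'}}\|\le2\Lambda H(1+\alpha)\tau^{-1}\|r-r'\|$. The Lipschitz bound follows from

$$
g(r)-g(r')=-(\alpha_Ed^E+\alpha_Ld^{\pi_r})(r-r')-(d^{\pi_r}-d^{\pi_{r'}})(1+\alpha_Lr').
$$

For the second bound, add (6) to its version with $r$ and $r'$ exchanged.

(iii) The set $\mathcal R$ is compact in $L^2$, and $\Psi$ is continuous on it by (6). Condition (7) is sufficient by (6). Conversely, let $r^\star$ be a maximizer and put $r_t=r^\star+t(r-r^\star)$. Applying (6) at $r_t$ gives $\langle g(r_t),r-r^\star\rangle\le0$, and (7) follows as $t\downarrow0$.

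By (5) and (7), $r^\star$ maximizes $\mathcal L(\pi^\star,\cdot)$ on $\mathcal R$, so the pair is a saddle point. Finally, $\mathrm{Exc}(\pi)\ge\mathcal L(\pi,r^\star)-\Psi(r^\star)$, and (2) gives (8). ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Main Proof of the Fast Rate

Assume $(\star)$. Besides Lemmas 1 and 2, we use two further lemmas. All four are proved in Appendix B.2.

**Lemma 5 (Planning).** *For fixed $|r|\le1$, $\ \mathbb E\,\mathrm{KL}(\mathrm{Plan}(r)\|\pi_r)\le C\lambda\log n$.*

**Lemma 6 (From rewards to policies).** *For Gibbs $\pi$ and $|r|\le1$,*
$$
\mathrm{Exc}(\pi)\le C\big(\mathrm{KL}(\pi\|\pi_r)+\|r-r^\star\|^2\big).
$$

*Proof of the upper bounds in Theorem 2 and Theorem 1(b).* The algorithm uses $2nT\le N$ demonstrations and at most $3nT+n\le K$ episodes.

Condition on $r_t$ and $\pi_t$, and let $f=r_t+\eta g(\pi_t,r_t)$. At step $h$, the vectors $X$ and $X'$ are independent and unbiased for the coefficients of $f_h$. Moreover, $\|f_h\|\le1+\eta\Lambda(2+\alpha)\le2$. The $e_j$ are orthonormal and both sampling densities are at most $\Lambda$. The variance of $X$ in any unit direction is therefore at most $2\eta^2\Lambda(1+\alpha)^2/n\le1/n$. Thus Lemma 2 applies at every step.

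Since $\alpha_L\ge1$, Lemma 4(ii) gives

$$
\|r_t+\eta g(r_t)-r^\star-\eta g(r^\star)\|^2\le\Big(1-\frac{2\eta}\Lambda+\eta^2L^2\Big)\|r_t-r^\star\|^2=\Big(1-\frac1{\Lambda^2L^2}\Big)\|r_t-r^\star\|^2.
$$

Clipping and $\Pi$ are nonexpansive, and clipping fixes $r^\star$. Writing $\hat x$ for the vector of all $H$ estimates, Lemma 1 implies

$$
\|r_{t+1}-r^\star\|\le\Big(1-\frac1{2\Lambda^2L^2}\Big)\|r_t-r^\star\|+\|\hat x-\Pi f\|+\eta\|g(\pi_t,r_t)-g(r_t)\|.
$$

The second term has mean square at most $25H\lambda$. The third has mean square at most $C\lambda\log n$, by Lemmas 4(i) and 5. Apply Minkowski's inequality and iterate from $\|r_1-r^\star\|\le\sqrt H$ to obtain

$$
\big(\mathbb E\|\hat r-r^\star\|^2\big)^{1/2}\le\sqrt H/n_0+C\sqrt{\lambda\log n}.
$$

Lemmas 5 and 6 now give $\mathbb E\,\mathrm{Exc}(\hat\pi)\le C\lambda\log n\le Cn_0^{-2/(D+2)}\log^2n_0$. For Theorem 1(b), simulate $K=N$ episodes. ∎

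### B.2 Proofs of the Technical Lemmas

*Proof of Lemma 1.* At each point, the integrand of $\mathcal L(\pi^\star,\cdot)$ has derivative $d^E(1-\alpha_Ex)-d^{\pi^\star}(1+\alpha_Lx)$ at reward value $x$. Under $(\star)$, this is nonpositive for $x\ge1$ and nonnegative for $x\le-1$. Clipping therefore maps $\mathcal B^H$ into $\mathcal R$ without decreasing $\mathcal L(\pi^\star,\cdot)$.

Hence $r^\star$ maximizes this function on all of $\mathcal B^H$, and $\langle g(r^\star),r-r^\star\rangle\le0$ for $r\in\mathcal B^H$. This inequality characterizes the claimed projection. ∎

*Proof of Lemma 2.* By (1), $|J|\le n\lambda$ and $|J'|\le n^2\lambda^2$. Define

$$
S^2=\sum_{j\notin J}\frac{f_j^2}{\gamma_j},\qquad F(x)=\langle f,x\rangle-\frac12\|x\|^2+S\sqrt{1-\mathcal E(x)}\qquad(x\in\mathcal V\cap\mathcal B).
$$

**Reduction to one scalar.** The projection maximizes $\langle f,r\rangle-\frac12\|r\|^2$ over $\mathcal B$. Write $r=x+y$ with $x\in\mathcal V$ and $y\perp\mathcal V$. For fixed $x$, the largest feasible value of $\langle f,y\rangle$ is $S\sqrt{1-\mathcal E(x)}$. Every feasible $y$ has $\|y\|^2\le\lambda\mathcal E(y)\le\lambda$. Thus, if $\Pi f=x^\star+y^\star$,

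$$
F(x^\star)\ge\max F-\lambda/2,\qquad \|y^\star\|^2\le\lambda.
$$

Let $\hat F$ be the objective in (4), and put $\zeta_j=X_j-f_j$ and $\zeta_j'=X_j'-f_j$. Since $\hat F$ is $1$-strongly concave,

$$
\frac12\|\hat x-x^\star\|^2\le\hat F(\hat x)-\hat F(x^\star)\le\frac\lambda2+\sum_{j\in J}\zeta_j(\hat x_j-x_j^\star)+|\hat S-S|.
$$

Using $ab\le a^2+b^2/4$ and adding $\|y^\star\|^2$ gives

$$
\|\hat x-\Pi f\|^2\le3\lambda+4\sum_{j\in J}\zeta_j^2+4|\hat S-S|. \tag{9}
$$

The sum has expectation at most $|J|/n\le\lambda$.

**Estimating the scalar.** Let $S_0^2=\sum_{j\in J'}f_j^2/\gamma_j$. Then $0\le S-S_0\le\lambda\|f\|\le2\lambda$. Also $\hat S^2=(S_0^2+A_1+A_2)_+$, where

$$
A_1=\sum_{j\in J'}\frac{f_j(\zeta_j+\zeta_j')}{\gamma_j},\qquad A_2=\sum_{j\in J'}\frac{\zeta_j\zeta_j'}{\gamma_j}.
$$

Independence, the covariance bound and $1/n\le\lambda$ give

$$
\mathbb EA_1^2\le\frac2n\sum_{j\in J'}\frac{f_j^2}{\gamma_j^2}\le2\lambda^2S_0^2,\qquad
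\mathbb EA_2^2\le\frac1{n^2}\sum_{j\in J'}\frac1{\gamma_j^2}\le\lambda^4.
$$

Now $|\hat S-S_0|\le|A_1|/S_0+\sqrt{|A_2|}$, where the first term is absent if $S_0=0$. Hence $\mathbb E|\hat S-S|\le(3+\sqrt2)\lambda$. Substituting into (9) gives $(19+4\sqrt2)\lambda\le25\lambda$. ∎

*Proof of Lemma 5.* We use Theorem 11.3 of Györfi et al. (2002). For $k$ i.i.d. observations with responses bounded by $V$, least squares over a $p$-dimensional linear space, clipped at $\pm V$, has expected squared error at most $C_0V^2p(1+\log k)/k$ plus eight times the best squared approximation error. Here $C_0$ is universal, and errors are measured under the design distribution.

Let $\|\cdot\|_h$ be the $L^2(d_h^{\pi^{\rm ref}})$ norm. By Assumption 1, the squared error of approximating $P_h\hat V_{h+1}$ in $\mathcal V$ is at most $B^2V_{\max}^2\lambda$. Since each step uses new data,

$$
\mathbb E\|\hat f_h-P_h\hat V_{h+1}\|_h^2\le C\lambda\log n.
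$$

Let $Q_h,V_h$ be the soft-optimal values for $u(r)$. Along the segment from $Q_h$ to $\hat Q_h$, the Gibbs likelihood ratios are bounded. The first two derivatives of the log-partition function are a Gibbs mean and a Gibbs variance. Therefore both $|\hat V_h(s)-V_h(s)|^2$ and the KL divergence between the two action distributions at $s$ are at most

$$
C\,\mathbb E_{a\sim\pi_h^{\rm ref}(\cdot|s)}(\hat Q_h-Q_h)^2(s,a).
$$

By Jensen's inequality,

$$
\|\hat Q_h-Q_h\|_h\le\|\hat f_h-P_h\hat V_{h+1}\|_h+C\|\hat Q_{h+1}-Q_{h+1}\|_{h+1}.
$$

Backward induction gives $\mathbb E\|\hat Q_h-Q_h\|_h^2\le C\lambda\log n$. The chain rule for KL and the bounded occupancy ratios finish the proof. ∎

*Proof of Lemma 6.* Let $k=\mathrm{KL}(\pi\|\pi^\star)$. Expand (5) around $r^\star$, apply (7), and maximize the remaining quadratic. This gives

$$
\Phi(\pi)\le\mathcal L(\pi,r^\star)+\frac\Lambda2\|g(\pi,r^\star)-g(r^\star)\|^2.
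$$

By (2) and Lemma 4(i), $\mathrm{Exc}(\pi)\le Ck$. The same two facts give

$$
\begin{aligned}
\tau k&=\mathcal L(\pi,r)-\mathcal L(\pi^\star,r)+\langle d^{\pi^\star}-d^\pi,u(r^\star)-u(r)\rangle\\
&\le\tau\,\mathrm{KL}(\pi\|\pi_r)+C\sqrt k\,\|r-r^\star\|.
\end{aligned}
$$

Solving for $k$ proves the claim. ∎

### B.3 The Upper Bounds in Theorem 1(a) and (c)

Estimate $d_h^E$ by its empirical cosine series $\hat d_h$ over $\{j:\gamma_j\le N^{2/D}\}$. For $D\ge3$, (1) implies $\sum_{\gamma_j\le x}(1+\gamma_j)^{-1}\le Cx^{D/2-1}$. Therefore

$$
\mathbb E\sum_j\frac{\langle\hat d_h-d_h^E,e_j\rangle^2}{1+\gamma_j}\le\frac BN\,CN^{1-2/D}+BN^{-2/D}\le CN^{-2/D}.
$$

For $r\in\mathcal R$, the function $r_h-\frac{\alpha_E}2r_h^2$ has bounded norm and energy. By Cauchy–Schwarz, replacing $d^E$ by $\hat d$ changes $\mathcal L$ uniformly by some $Z$ with $\mathbb EZ\le CN^{-1/D}$.

Choose $\hat\pi$ and $\hat r$ to optimize the modified $\Phi$ and $\Psi$ within $1/N$. The true game has a saddle point, so $\mathrm{Exc}(\hat\pi)\le\mathrm{Gap}(\hat\pi,\hat r)\le4Z+2/N$. ∎

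## Appendix C: Proofs of the Lower Bounds

**Proof conventions.** All instances have a uniform reference policy and one or two steps. To reach horizon $H$, append steps with a uniformly random state and a single action. These leave the excess unchanged and cannot decrease the gap. We identify a policy with its first-step density and write $q=d_1^E$.

A *cell* is a cube of side $\ell$ in a regular grid. If $v$ has mean zero on each cell and vanishes outside the cells, Poincaré's inequality gives

$$
|\langle v,f\rangle|\le\ell\|v\|\sqrt{\mathcal E(f)}. \tag{10}
$$

Fix a nonzero $\varphi\in C_c^\infty((0,1)^D)$ that is odd under $z_1\mapsto1-z_1$, with $|\varphi|\le1$ and $\mathcal E(\varphi)\le1$. Let $\varphi_i$ be its copy on cell $i$, rescaled in space only. Then $\mathcal E(\ell\sum_i\sigma_i\varphi_i)\le1$ whenever $|\sigma_i|\le1$.

For $\rho\le1/12$, let $U=[\rho,2\rho]^D$. Let $\chi(z)=\chi_0(z/\rho)$ be a smooth $[0,1]$-valued function that equals $1$ on $U$ and is supported in $(0,3\rho)^D$. Since $D\ge3$, we have $\mathcal E(\chi)=\mathcal O(\rho^{D-2})\le1/8$ for small $\rho$.

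### C.1 The Duality Gap, and the Case $\tau=0$

Let $H=1$, and cut the unit cube into cells. Take $q=1+\frac12\sum_i\sigma_i\varphi_i$ with independent uniform signs. Let $I$ be the set of cells containing no demonstration. Given the data, the signs in $I$ are still independent and uniform.

Put $r'=\ell\sum_{i\in I}\sigma_i\varphi_i\in\mathcal R$. Then $\mathbb E\langle\hat\pi,r'\rangle=0$, so

$$
\mathbb E\,\Phi(\hat\pi)\ge\mathbb E\,\mathcal L(\hat\pi,r')\ge\frac\ell2(1-N\ell^D)\|\varphi\|^2-\frac\alpha2\ell^2.
$$

Also $\Psi(\hat r)\le\mathcal L(\pi^{\rm ref},\hat r)\le\langle q-1,\hat r\rangle$. The cells in $I$ contribute zero in expectation, and (10) bounds the rest. Hence $\mathbb E\,\Psi(\hat r)\le\frac\ell2\sqrt{N\ell^D}$.

Taking $N\ell^D$ to be a small constant proves the lower bound in Theorem 1(a). For $\tau=0$ we have $\mathrm{Exc}=\Phi$, so the display also proves (c) in that case. ∎

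### C.2 Weak Reward Regularization

Here $H=1$, $\tau>0$ and $\min\{\alpha_E,\alpha_L\}<1$. For an integer $M\ge1$, put $x_*=1+M^{-2}$.

#### Technical lemmas

**Lemma 7 (Moment matching).** *There are probability measures $\mu_0$ on $[-1,1]$ and $\mu_1$ on $[-1,1]\cup\{x_*\}$ whose first $M$ moments agree, with $\mu_1(\{x_*\})\ge1/2$.*

**Lemma 8 (The hard family).** *There is $\rho>0$ such that the following holds whenever $U$ is cut into $m$ cells of sufficiently small side $\ell$. There are a policy $\pi^0$ and expert densities $q_\xi\le B_0$, indexed by $\xi\in[-1,2]^m$, such that:*

1. *On cell $i$, $q_\xi$ depends only on $\xi_i$ and is affine in it. Outside $U$, it does not depend on $\xi$.*
2. *If $\xi\in[-1,1]^m$, then $\pi^\star=\pi^0$.*
3. *If at least $m/4$ coordinates equal $x_*$, then $\|\sqrt{\pi^\star}-\sqrt{\pi^0}\|\ge c\sqrt\ell\,M^{-4}-\ell$.*

#### Proof of the lower bound in Theorem 1(c)

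Choose $\ell\asymp N^{-1/D}$ with $B_0N\ell^D\le1/2$, and let $M=\lceil\log_2(10m)\rceil$. Let $\mathbb P_k$ be the law obtained by drawing $\xi\sim\mu_k^{\otimes m}$ and then the data.

The likelihood factorizes over cells. Its degree in $\xi_i$ is at most the number of observations in cell $i$. The two marginal densities of the data therefore agree whenever every cell has at most $M$ observations. Their total variation distance is at most $m(B_0N\ell^D)^{M+1}\le1/10$.

Under $\mathbb P_1$, the hypothesis of Lemma 8(3) fails with probability at most $e^{-m/8}\le1/10$. For large $N$, its conclusion gives a separation $y_0\ge c\sqrt\ell\,M^{-4}$.

Let $A$ be the event $\|\sqrt{\hat\pi}-\sqrt{\pi^0}\|\ge y_0/2$. Then $\mathbb P_0(A)+\mathbb P_1(A^c)\ge9/10$. Under one of the priors, therefore, $\|\sqrt{\hat\pi}-\sqrt{\pi^\star}\|\ge y_0/2$ with probability at least $2/5$. By (8), the expected excess under that prior is at least

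$$
\tau y_0^2/10\ge cN^{-1/D}\log^{-8}N. \qquad∎
$$

#### Proofs of the technical lemmas

*Proof of Lemma 7.* Let $1=x_0>\dots>x_M=-1$ be the extremal points of the Chebyshev polynomial $T_M$. Lagrange interpolation gives weights $w_j$ with $p(x_*)=\sum_jw_jp(x_j)$ for all polynomials of degree at most $M$. The sign of $w_j$ is $(-1)^j=T_M(x_j)$. Hence

$$
\sum_jw_j=1,\qquad \sum_j|w_j|=T_M(x_*)\le\cosh\sqrt2<3.
$$

So $W=\sum_jw_j^+<2$. Take $\mu_0=W^{-1}\sum_jw_j^+\delta_{x_j}$ and $\mu_1=W^{-1}\big(\delta_{x_*}+\sum_jw_j^-\delta_{x_j}\big)$. ∎

*Proof of Lemma 8.* We first choose a reward, and then choose experts with a prescribed gradient at that reward.

**Step 1: The reward.** Let $\varsigma=1$ if $\alpha_E\le\alpha_L$, and $\varsigma=-1$ otherwise. Put $t_0=1/(4+4\alpha)$.

- If $\alpha>0$, set $\bar r=\varsigma\chi+t(1-\chi)$, where $|t|\le t_0$ is chosen in Step 2.
- If $\alpha=0$, set $\bar r=\chi-\chi'$. Here $\chi'$ and $U'$ denote the translates of $\chi$ and $U$ by $3\rho$ in the first coordinate.

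In both cases, $\mathcal E(\bar r)\le1/2$ and $\bar r=\varsigma$ on $U$. Fix a nonzero $\vartheta\in C_c^\infty((1/2,1))$ and define

$$
r^0=\bar r+w,\qquad w(z)=\kappa\sqrt\ell\,\vartheta(z_1)\sin(z_1/\sqrt\ell),\qquad \pi^0=\pi_{r^0}.
$$

Choose $\kappa>0$ so that $\mathcal E(r^0)=1$. The energies of $\bar r$ and $w$ add, and $\mathcal E(w)/\kappa^2\to\frac12\int\vartheta^2$ as $\ell\to0$. Thus $\kappa$ is bounded and continuous in $t$. The function $r^0$ has zero normal derivative on the boundary, and

$$
\|w\|_\infty\le C\sqrt\ell,\qquad \|\Delta r^0\|\le C/\sqrt\ell. \tag{11}
$$

For small $\ell$, we have $r^0\in\mathcal R$. By the choice of $\varsigma$, both $1-\alpha_Er^0$ and $1+\alpha_Lr^0$ are at least

$$
c_0=\min\{1/2,\ 1-\min\{\alpha_E,\alpha_L\}\}>0.
$$

This is the step that uses the failure of $(\star)$.

**Step 2: The experts.** Every $\pi_r$ with $|r|\le1$ lies in $[C_1^{-1},C_1]$, where $C_1=e^{(2+\alpha)/\tau}$. Set $\nu_0=c_0/(6C_1)$. Let $\bar\nu=\varsigma\nu_0\mathbf 1_U$ if $\alpha>0$, and $\bar\nu=\nu_0(\mathbf 1_U-\mathbf 1_{U'})$ if $\alpha=0$. Split cell $i$ into halves $U_i^\pm$ and define

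$$
\nu_\xi=\bar\nu+\varsigma\nu_0\sum_i\xi_i\big(\mathbf 1_{U_i^+}-\mathbf 1_{U_i^-}\big),\qquad
q_\xi=\frac{\pi^0(1+\alpha_Lr^0)+\nu_\xi}{1-\alpha_Er^0}.
$$

Since $|\nu_\xi|\le3\nu_0$, the function $q_\xi$ is positive and bounded in terms of $\alpha,\omega,\tau$. Its integral does not depend on $\xi$, because $r^0$ is constant on $U$.

For $\alpha=0$, the integral is $1$. For $\alpha>0$,

$$
\int q_\xi-1=\int\frac{\alpha\pi^0r^0+\bar\nu}{1-\alpha_Er^0}=\frac{\alpha t}{1-\alpha_Et}+\mathcal O(\rho^D+\sqrt\ell),
$$

with a constant independent of $\rho$. For small $\rho$ and $\ell$, this changes sign between $t=-t_0$ and $t=t_0$. Fix such a $\rho$, and choose $t$ to make the integral $1$. Property 1 holds by construction.

For the expert $q_\xi$ we have $g(r^0)=\nu_\xi$. If $\xi\in[-1,1]^m$, then $\nu_\xi r^0=|\nu_\xi|$. Hence $\langle\nu_\xi,r-r^0\rangle\le0$ for all $|r|\le1$, and (7) proves property 2.

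**Step 3: The optimal reward moves.** Assume the hypothesis of property 3. Write $\delta=r^\star-r^0$ and $x=\|\delta\|/\sqrt\ell$. Since $\mathcal E(r^\star)\le1=\mathcal E(r^0)$, integration by parts and (11) give

$$
\mathcal E(\delta)\le2\langle\Delta r^0,\delta\rangle\le Cx.
$$

Since $|r^\star|\le1$, we have $\bar\nu\delta=-|\bar\nu\delta|$ pointwise. Applying (10) to $\nu_\xi-\bar\nu$ gives

$$
\langle\nu_\xi,\delta\rangle\le-\nu_0\int_U|\delta|+C\ell\sqrt{\mathcal E(\delta)}. \tag{12}
$$

In each $U_i^-$ with $\xi_i=x_*$, place a copy of a fixed nonnegative smooth bump, of height a small multiple of $\ell$. The sum $v$ of these bumps satisfies $\mathcal E(v)\le1/2$ and $\int v\ge c\ell$. Thus $r'=\bar r-\varsigma v$ lies in $\mathcal R$, and $\|r'-r^0\|\le C\sqrt\ell$.

On the support of $v$ we have $\nu_\xi=-\varsigma\nu_0M^{-2}$, while $\nu_\xi=0$ on the support of $w$. Hence $\langle\nu_\xi,r'-r^0\rangle\ge c\ell M^{-2}$. By (7), Lemma 4(ii) and (12),

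$$
\begin{aligned}
0\ge\langle g(r^\star),r'-r^\star\rangle
&\ge\langle\nu_\xi,r'-r^0\rangle-\langle\nu_\xi,\delta\rangle-L\|\delta\|\big(\|r'-r^0\|+\|\delta\|\big)\\
&\ge c\ell M^{-2}-C\ell\big(\sqrt x+x+x^2\big).
\end{aligned}
$$

Therefore

$$
\|\delta\|\ge c\sqrt\ell\,M^{-4}. \tag{13}
$$

**Step 4: The optimal policy moves.** Let $y=\|\sqrt{\pi^\star}-\sqrt{\pi^0}\|$. Both policies lie in $[C_1^{-1},C_1]$, and $\pi_r\propto e^{u(r)/\tau}$. So there is a real number $k$ with

$$
\|u(r^\star)-u(r^0)-k\|\le Cy. \tag{14}
$$

By (6), $\langle\nu_\xi,\delta\rangle\ge\Psi(r^\star)-\Psi(r^0)\ge0$. Since $\mathcal E(\delta)\le4$, (12) gives $\int_U|\delta|\le C\ell$. Restricting (14) to $U$ then shows $|k|\le C(y+\ell)$.

Next, $1+\alpha_Lr^\star\ge0$ almost everywhere. Otherwise, replacing $r^\star$ by $\max\{r^\star,-1/\alpha_L\}\in\mathcal R$ would strictly increase $\mathcal L(\pi^\star,\cdot)$. Consequently,

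$$
|u(r^\star)-u(r^0)|=\frac{|\delta|}2\big[(1+\alpha_Lr^\star)+(1+\alpha_Lr^0)\big]\ge\frac{c_0}2|\delta|.
$$

With (14), this gives $\|\delta\|\le C(y+\ell)$. Combining with (13) proves property 3. ∎

### C.3 Optimality of the Fast Rate

Assume $(\star)$. We use Assouad's lemma (Tsybakov, 2009, Section 2.7) in the following form, obtained with Pinsker's inequality, Jensen's inequality and (8). Let instances be indexed by signs $\sigma$ on $m\asymp\ell^{-D}$ cells, and suppose that:

- On cell $i$, $\sqrt{\pi^\star}$ depends only on $\sigma_i$, and its two versions have squared $L^2$ distance at least $c\ell^{D+2}$.
- Flipping $\sigma_i$ changes the law of the observations by at most $1/2$ in KL, on average over $\sigma$ and $i$.

Then every algorithm has worst-case expected excess at least $c\ell^2$.

**Demonstrations.** Let $H=1$, cut the unit cube into cells, and set

$$
r_\sigma=t+\ell\sum_i\sigma_i\varphi_i,\qquad \pi_\sigma=\pi_{r_\sigma},\qquad q_\sigma=\pi_\sigma\frac{1+\alpha_Lr_\sigma}{1-\alpha_Er_\sigma}.
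$$

Flipping a sign reflects a cell. So the normalizer of $\pi_\sigma$ and the integral of $q_\sigma$ do not depend on $\sigma$. The function $q_\sigma-\pi_\sigma$ has the sign of $r_\sigma$, so some $t\in[-\ell,\ell]$ makes $q_\sigma$ a density. Then $g(r_\sigma)=0$, and $\pi^\star=\pi_\sigma$ by (7).

Since $u'\ge1/2$ near zero, the separation condition holds. A flip changes the law of the data by at most $CN\ell^{D+2}$ in KL. Taking $\ell=cN^{-1/(D+2)}$, rounded to fit the grid, proves the lower bound in Theorem 1(b).

**Episodes.** Let $H=2$, with a second state $s\in[0,1]^D$ and a single second action. Cut $U$ into cells and put $\psi(s)=2s_1-1$. The transition density is

$$
P_\sigma(s|z)=1+\theta_\sigma(z)\psi(s),\qquad \theta_\sigma=\frac\chi4+\ell\sum_i\sigma_i\varphi_i .
$$

For $\ell\le1/8$, we have $0\le\theta_\sigma\le1/2$, $\theta_\sigma\ge1/8$ on $U$, and $\mathcal E(P_\sigma V)\le2\|V\|_\infty^2$. For small $t\ge0$ and $|\beta|\le1$, define

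$$
r_1=t-\Big(t+\frac1{\alpha_L}\Big)\chi,\qquad
\pi_\sigma\propto e^{(u(r_1)+\beta\theta_\sigma)/\tau},\qquad
q=\pi_\sigma\frac{1+\alpha_Lr_1}{1-\alpha_Er_1},
$$

$$
b=\langle q-\pi_\sigma,\theta_\sigma\rangle,\qquad
p=1+\langle\pi_\sigma,\theta_\sigma\rangle\psi,\qquad
r_2=\frac{b\psi}{\alpha p+\alpha_Eb\psi}.
$$

Here $q$ vanishes on $U$. By reflection symmetry, none of $q,b,p,r_2$ depends on $\sigma$. The density $\pi_\sigma$ is bounded above and below independently of $\rho$, so $b=\mathcal O(\rho^D)$. For small $\rho$, it follows that $r=(r_1,r_2)\in\mathcal R$ and $|\langle\psi,u(r_2)\rangle|<1$.

We choose $t$ and $\beta$ to satisfy

$$
\int q=1,\qquad \beta=\langle\psi,u(r_2)\rangle. \tag{15}
$$

The quantity $\int q-1=\int\alpha\pi_\sigma r_1/(1-\alpha_Er_1)$ is negative at $t=0$. It is positive at $t=A\rho^D$ for a large constant $A$ independent of $\rho$. The quantity $\beta-\langle\psi,u(r_2)\rangle$ is negative at $\beta=-1$ and positive at $\beta=1$. The Poincaré–Miranda theorem therefore gives a solution of (15) in $[0,A\rho^D]\times[-1,1]$.

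At this solution, $\pi_\sigma=\pi_r$. The second-step densities of the learner and expert are $p$ and $p+b\psi$. Both components of $g(r)$ vanish, so $\pi^\star=\pi_\sigma$.

On $U$ we have $q-\pi_\sigma=-\pi_\sigma$, and everywhere $q-\pi_\sigma\le Ct$. Hence $b\le-c\rho^D+C\rho^{2D}$. Also,

$$
\beta=b\int\frac{\psi^2}{\alpha p+\alpha_Eb\psi}+\mathcal O(b^2).
$$

After fixing $\rho$ small, $|\beta|$ is bounded below independently of $\ell$. This gives the separation condition.

The expert never visits $U$, so the law of the demonstrations does not depend on $\sigma$. Let $K_i$ count the learner's visits to cell $i$. By the chain rule, flipping $\sigma_i$ changes the law of the observations by at most $C\ell^2\,\mathbb E_\sigma K_i$ in KL. Since $\sum_iK_i\le K$, the average over $i$ is at most $CK\ell^{D+2}$.

Taking $\ell=cK^{-1/(D+2)}$ gives expected excess at least $cK^{-2/(D+2)}$, for every $N$. Together with the bound for demonstrations, this completes the proof of Theorem 2. ∎
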